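# The Power of the Learning Rate: Randomly Initialized Networks Are Universal Learners up to Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize what stochastic gradient descent with weight decay can learn in polynomial time on fully connected ReLU networks with Gaussian initialization. Such training is known to be invariant to rotations of the input and to negation of the labels. We prove that this is its only limitation. For every efficient learning algorithm there is a data-independent sequence of step sizes under which the network matches the algorithm's error, averaged over these symmetries. All layers are trained together with a common step size, the weight decay coefficients are nearly equal and depend only on the network's size, and logarithmically many bits of precision suffice. In particular, ordinary randomly initialized networks can learn all parities under every input distribution.

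## 1 Introduction

A neural network is trained by drawing random weights and running stochastic gradient descent (SGD). Which learning problems can be solved in this way? Daniely, Frostig and Singer [15] gave a general partial answer. Random weights already represent a compositional kernel space, so training the last layer learns every function of small norm in that space. They asked why and when efficient algorithms find good weights, and how much of the credit belongs to the initialization.

Training is now known to reach beyond kernel spaces. At the far end, Abbe and Sandon [4] showed that SGD can emulate every efficient learning algorithm, provided that the wiring and the initial weights are built for the purpose. No comparable characterization was known for ordinary networks with random weights. One obstruction is understood. A fully connected network with Gaussian weights behaves identically on a problem and on all its rotations [24, 23], and under a cryptographic assumption this makes some easy problems unlearnable [1].

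We show that there is no other obstruction. We fix the architecture, the ReLU activation, the initialization of [15] and a square loss with weight decay, and we draw the examples i.i.d. The only thing that depends on the algorithm to be emulated is the scalar learning rate at each step. The result has the following consequences.

- A problem can be learned in polynomial time by SGD on these networks if and only if its closure under rotations and label negation can be learned in polynomial time at all.
- One schedule, depending only on the dimension, the accuracy and a computational budget, competes with every algorithm within that budget.
- If training cycles through a fixed sample, the emulation needs no additional examples.
- These networks learn parities of every degree, under every input distribution, from $O(n\log n/\epsilon)$ examples.

The theorem describes the power of the training method, and not the behavior of the schedules used in practice. Its polynomials are large, its schedules oscillate, and training does not approach a minimizer of the regularized objective. Weight decay is essential to the proof. Its coefficients are polynomially large, and they differ by a factor $1+o(1)$ between one weight matrix or bias vector and another.

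## 2 Related work

**Learning from a random initialization.** The duality of [15] led to guarantees for SGD in the kernel regime [13, 18]. Beyond that regime, guarantees are known for particular families. These include sparse parities [16, 6], functions of a few directions [12, 2], and deep label hierarchies under layerwise training [14]. Recent work gives distribution-free separations between trained networks and fixed features, for a two-stage procedure [7] and for ordinary SGD with a quasipolynomial budget [10]. The lack of a tight characterization for regular networks outside the kernel regime is pointed out in [2].

**Universality and its limits.** The closest results are those of Abbe and Sandon [4] and of Abbe, Kamath, Malach, Sandon and Srebro [3]; see also [27]. From [4] we take the plan of storing examples in weights and applying a circuit to them. In [4, 3] the memory and the circuit are present at initialization. Here they must be created from exchangeable random neurons by a schedule that sees neither the weights nor the data.

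Abbe and Boix-Adserà [1] asked whether regular architectures and initializations are universal and, if not, how to quantify their limitations. They derived lower bounds from symmetry, and our theorem is a converse for SGD. Lower bounds for perturbed gradient descent [26], or for small step sizes and well-conditioned gradients [8], concern regimes that our schedules avoid.

**Borrowed tools.** The stable ordering of Chebyshev step sizes is due to Lebedev and Finogenov [21], and was brought to machine learning in [5]. Cancelling weights by one step of weight decay is a device used in [16, 6, 12]. Steering many systems with one signal, through small differences in their rates, is the idea of ensemble control [22]. Our parity learner is the lattice algorithm of [17].

## 3 Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\odot$ for the coordinatewise product. The maps $[z]_+=\max(z,0)$ and $1[z>0]$ act coordinatewise. The expression $a=b\pm c$ means $|a-b|\le c$.

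**Supervised learning.** Examples come from a distribution $\mathcal D$ on $\mathbb S^{n-1}\times\{\pm1\}$. For an orthogonal matrix $U$ and a sign $s$, let $\mathcal D^{U,s}$ be the law of $(Ux,sy)$ when $(x,y)\sim\mathcal D$.

A *learner* $\mathcal A$ with sample size $m$, time $T\ge m$ and precision $\rho\le1$ is a randomized algorithm that receives $m$ examples and a test input, and outputs a sign within $T$ steps. Each input is given to it as a point of $(\rho/n)\mathbb Z^n$ within distance $\rho$. Its error is
$$\mathrm{err}(\mathcal A,\mathcal D)=\mathbb E\,\max\,\Pr[\mathcal A\text{ mislabels the test input}].$$
The expectation is over $m+1$ independent examples, the maximum is over the admissible roundings, and the probability is over the coins of $\mathcal A$. A learner is *efficient* if $T$ and $1/\rho$ are polynomially bounded.

**Neural network learning.** The network has $L$ hidden layers of width $r$:
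$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=[z_\ell]_+,\qquad f_\theta(x)=z_{L+1}\in\mathbb R .$$
The $2L+2$ weight matrices and bias vectors are the *blocks* $\theta^1,\dots,\theta^{2L+2}$ of $\theta$. The derivative of $[z]_+$ is taken to be $1[z>0]$.

We use the $\beta$-biased initialization of [15] for an arbitrary fixed $\beta\in(0,1)$, on which constants may depend. All entries are independent centered Gaussians. Their variance is $1-\beta$ in $W_1$, $2(1-\beta)/r$ in the other matrices, and $\beta$ in the biases. Training is plain SGD on a fixed objective:
$$\theta_t=\theta_{t-1}-\eta_t\nabla F(\theta_{t-1};x_t,y_t),\qquad F=\mathcal L+\tfrac12\sum_j\lambda_j\|\theta^j\|^2,\qquad \mathcal L=\tfrac12(f_\theta(x)-y)^2. \tag{1}$$
The *schedule* $\eta_1,\dots,\eta_N\ge0$ may be random, but it is independent of the data and of the initialization. In *online* training every step uses a fresh example. In *cyclic* training the steps go repeatedly through one sample of size $m$.

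**Precision.** A *$\nu$-run* is a run of (1) in which an adversary may move the initial weights, every input and every iterate by at most $\nu$. Training *predicts $y$ on $x$* if every $\nu$-run stays in the ball of radius $1/\nu$ and ends with $yf_{\theta_N}(\tilde x)>0$ for all $\tilde x$ within $\nu$ of $x$. We write $\mathrm{err}(\mathrm{SGD},\mathcal D)$ for the probability that training does not predict $y$ on $x$, where $(x,y)$ is a fresh example.

A *recipe* consists of $L$, $r$, $\nu$, the $\lambda_j$ and the random schedule. It is *efficient* if $L,r,N,1/\nu$ are polynomially bounded and the $\lambda_j,\eta_t$ are rationals produced in polynomial time.

## 4 Training programs

Our proof passes through an idealized form of training, in which blocks can be rescaled freely and updated one at a time. A *state* $P$ is a list of blocks with the same shapes as $\theta$. For a vector $\alpha$ of *scales*, put $\alpha\cdot P=(\alpha_1P^1,\alpha_2P^2,\dots)$. The *initial state* is the random initialization with the weights divided by $\sqrt{1-\beta}$ and the biases by $\sqrt\beta$. The blocks $W_2,\dots,W_L$ and $b_2,\dots,b_{L-1}$ are called *writable*.

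**Definition (Program).** An *instruction* consists of scales $\alpha$, a writable block $j$, a real number $c$ and a bit $\iota$. On an example $(x,y)$ it performs
$$P^j\leftarrow \iota P^j+c\,(\nabla_j\mathcal L)(\alpha\cdot P;x,y).$$
A *program* is a list of instructions followed by final scales $\alpha$. Its output is $\alpha\cdot P$.

**Definition (Tame program).** In a *$\zeta$-execution*, an adversary may move the state by at most $\zeta$ before each instruction and before the output, and may move each input by at most $\zeta$. For a given initialization and given examples, a program is *$B$-tame* if the following hold.

1. All its scales and coefficients $c$ have absolute value in $[1/B,B]$.
2. In every $\zeta$-execution, all states, and the full gradients $\nabla\mathcal L$ at all instructions, have norm at most $B$.
3. On the first example of SGD, $\|\nabla\mathcal L\|\le B$ whenever the weights are within $\zeta$ of the initialization and the input is moved by at most $\zeta$.

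Section 7 implements tame programs by schedules. Section 8 gives a tame program that records a sample and applies a prescribed circuit to it.

## 5 Main results

Let $d$ be the least power of two with $d\ge2L+2$, and let $u_1,\dots,u_d\in(-1,1)$ be the roots of the Chebyshev polynomial $T_d$, ordered as in Lemma 6. For a large constant $c_1$ we set
$$w=r^{-c_1},\qquad \lambda_j=w^{-3}(1+wu_j),\qquad \nu=w^5. \tag{2}$$
Thus the objective is determined by the size of the network.

**Theorem 1.** *There are constants $c_0,c_1$ with the following property. Let $\mathcal A$ be a learner with sample size $m$, time $T$ and precision $\rho$, and let $\epsilon>0$. Let*
$$L\ge \mathrm{poly}(n,T,1/\rho,1/\epsilon),\qquad r\ge L^{c_0},$$
*and use the parameters (2). Then there is a schedule with values in $[0,1]$, whose length and sampling time are $\mathrm{poly}(r)$, such that for every distribution $\mathcal D$ online training satisfies*
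$$\mathrm{err}(\mathrm{SGD},\mathcal D)\le \mathbb E_{U,s}\,\mathrm{err}(\mathcal A,\mathcal D^{U,s})+\epsilon. \tag{3}$$
*Here $U$ is a Haar-random orthogonal matrix and $s$ is an independent uniform sign. With another schedule, (3) holds for cyclic training on $m$ examples.*

The average in (3) is forced by the following known observation [24, 23, 1].

**Proposition 2.** *Every recipe satisfies $\mathrm{err}(\mathrm{SGD},\mathcal D)=\mathrm{err}(\mathrm{SGD},\mathcal D^{U,s})$ for all $\mathcal D,U,s$.*

A *problem* is a sequence of families $\mathcal P_n$ of distributions. To learn it is to achieve error at most $\epsilon$ on every $\mathcal D\in\mathcal P_n$, with resources $\mathrm{poly}(n,1/\epsilon)$. Its *closure* consists of all $\mathcal D^{U,s}$ with $\mathcal D\in\mathcal P_n$.

**Corollary 3.** *A problem is learned by an efficient recipe if and only if its closure is learned by an efficient learner.*

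The schedule need not depend on the algorithm either. Fix an efficient enumeration of all algorithms.

**Corollary 4.** *For all $n,T,\epsilon$ there is one recipe, with resources $\mathrm{poly}(n,T,1/\epsilon)$, that satisfies (3) for every $\mathcal D$ and every learner among the first $T$ algorithms that has time at most $T$ and precision $1/T$.*

Parities are the standard example of a problem that is easy to learn but hard for statistical queries [20]. We identify $\{\pm1\}^n$ with a subset of the sphere by scaling.

**Corollary 5.** *There is an efficient recipe for cyclic training on $O(n\log n/\epsilon)$ examples that has error at most $\epsilon$ for every parity and every input distribution on $\{\pm1\}^n$.*

## 6 Mathematical background

**Chebyshev polynomials.** The polynomial $T_d$ is defined by $T_d(\cos\vartheta)=\cos d\vartheta$. Its leading coefficient is $2^{d-1}$. Its roots are at least $4/d^2$ apart, and $|T_d'|\ge d$ at each of them. The next lemma uses the ordering of [21].

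**Lemma 6.** *If $d\ge2$ is a power of two, the roots can be ordered so that $\big|\prod_{i\in I}2(u-u_i)\big|\le d^4$ for every interval $I$ of indices and every $u\in[-1,1]$.*

*Proof.* Factor $2T_d=2T_d-2\cos\frac\pi2$ recursively by the identity
$$2T_{2k}-2\cos\vartheta=\big(2T_k-2\cos\tfrac\vartheta2\big)\big(2T_k-2\cos(\pi-\tfrac\vartheta2)\big).$$
List the leaves of the resulting binary tree from left to right. The polynomial at each node is bounded by $4$ on $[-1,1]$, and an interval of leaves is a disjoint union of at most $2\log_2d$ subtrees. ∎

**The dual of the ReLU.** If $X,Y$ are centered and jointly Gaussian, with standard deviations $a,b$ and correlation $\tau$, then [11, 15]
$$2\,\mathbb E[X]_+[Y]_+=ab\,\hat\sigma(\tau),\qquad \hat\sigma(\tau)=\frac{\sqrt{1-\tau^2}+(\pi-\arccos\tau)\tau}{\pi}. \tag{4}$$
We will use
$$c_*=\sqrt2\,\hat\sigma(1/\sqrt2)=\tfrac34+\tfrac1\pi,\qquad K(\tau)=2c_*^{-2}\,\hat\sigma\big(\tfrac{1+\tau}2\big).$$
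Since $\hat\sigma'(\tau)=1-\arccos(\tau)/\pi$, we have $0<K\le2$ and $K'\ge1/4$ on $[-2,1]$.

**Gram matrices.** Positive semidefinite matrices satisfy [9, Theorem X.1.1]
$$\|G^{1/2}-\hat G^{1/2}\|_{\rm op}\le\|G-\hat G\|_{\rm op}^{1/2}. \tag{5}$$

**Lemma 7.** *For $X,\hat X\in\mathbb R^{n\times k}$ there is an orthogonal $U$ with $\|\hat X-UX\|^2\le k\|\hat X^\top\hat X-X^\top X\|_{\rm op}$.*

*Proof.* Let $G,\hat G$ be the two Gram matrices. The minimum over $U$ is $\operatorname{tr}G+\operatorname{tr}\hat G$ minus twice the trace norm of $\hat XX^\top$. By polar decomposition this trace norm equals that of $\hat G^{1/2}G^{1/2}$, which is at least its trace. The minimum is therefore at most $\|\hat G^{1/2}-G^{1/2}\|^2$, and (5) applies. ∎

## 7 From programs to schedules

Apart from the loss gradient, a step of size $\eta$ multiplies block $j$ by $1-\eta\lambda_j$. We first show that a short sequence of steps can give each block its own factor, with controlled intermediate values. In this section $\lambda_j=w^{-3}(1+wu_j)$, $d$ exceeds a large constant, and $w\le d^{-3}$.

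**Lemma 8.** *Let $1/2\le|\phi_j|\le2$ for all $j$. There are $\eta_1,\dots,\eta_{2d+1}\in(0,1]$ such that the products $\pi_{t,j}=\prod_{t'\le t}(1-\eta_{t'}\lambda_j)$ satisfy*
$$\pi_{2d+1,j}=\phi_j,\qquad wd^{-12}\le|\pi_{t,j}|\le d^5,\qquad \eta_t/|\pi_{t,j}|\le d^{13}w^2 .$$

*Proof.* We use $d$ pairs of steps, followed by one step of size $d^7w^3$. The $i$th pair has sizes $w^3/(1+w\mu_i)$ and $2w^2$, where $\mu_i$ will be close to $u_i$. Its two factors on block $j$ are
$$\frac{w(\mu_i-u_j)}{1+w\mu_i}\qquad\text{and}\qquad-\frac2w\Big(1+wu_j-\frac w2\Big).$$
Their product is $2(u_j-\mu_i)(1+O(w))$. We take the $\mu_i$ to be the roots of
$$Q(u)=T_d(u)\Big(1+(1+wu)\sum_j\frac{a_j}{u-u_j}\Big),$$
a polynomial of degree at most $d$. Provided that it has $d$ real roots, the first factors of the $d$ pairs multiply to
$$\frac{Q(u_j)}{Q(-1/w)}=\frac{a_j(1+wu_j)T_d'(u_j)}{T_d(-1/w)}.$$
Define $a_j$ so that this expression, times the remaining $d+1$ factors, equals $\phi_j$. Since $|T_d(-1/w)|=\Theta((2/w)^d)$, $|T_d'(u_j)|\ge d$, and the last factor has size $\Theta(d^7)$, we get $|a_j|=O(d^{-8})$.

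Consequently $Q/T_d=1+O(1/d)$ at each point $u_i\pm d^{-6}$. So $Q$ changes sign around each $u_i$, and it indeed has $d$ real roots, with $|\mu_i-u_i|\le d^{-6}$.

Let $Y$ be the maximum of $|\prod_{i\in I}2(u-\mu_i)|$ over intervals $I$ and $u\in[-1,1]$. Replacing the $\mu_i$ by the $u_i$ one at a time, in order, and using Lemma 6 gives
$$Y\le d^4+d\cdot Y\cdot2d^{-6}\cdot d^4,$$
so $Y\le2d^4$. Hence any consecutive pairs have product $O(d^4)$ in absolute value. All $d$ pairs together have product $\Theta(d^{-7})$, so any initial sequence of pairs has product $\Omega(d^{-11})$. In the middle of a pair, the product is $\Theta(w)$ times its value at the end of that pair. The stated bounds follow. ∎

**Theorem 9.** *Let $B\ge\max(d,m,1/\zeta)$, $\zeta\le 1$, and $w\le B^{-c}$ for a large constant $c$. For every program with $I$ instructions that satisfies condition 1 of tameness, there is a schedule in $[0,1]$ of length $O((I+1)(m+d\log\frac1w))$ with one designated step per instruction. The positions of these steps modulo $m$ can be prescribed.*

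*Whenever the program is $B$-tame for the initialization and the examples at the designated steps, every $w^5$-run stays in the ball of radius $w^{-5}$ and ends at the output of a $\zeta$-execution.*

*Proof.* We write the iterates as $\theta=\alpha\cdot P$ with deterministic scales, starting from $\sqrt{1-\beta}$ and $\sqrt\beta$. Unless stated otherwise, a step of size $\eta$ replaces $\alpha_k$ by $\alpha_k'=(1-\eta\lambda_k)\alpha_k$. It then changes $P^k$ by at most
$$\frac{\eta\|\nabla_k\mathcal L\|+w^5}{|\alpha_k'|}. \tag{6}$$
We show that each such unwanted change is at most $B^{O(1)}w$. There will be $B^{O(1)}\log\frac1w$ steps between consecutive instructions, so the changes add up to at most $\zeta$. By induction over the steps, the run is then a $\zeta$-execution, and we may use tameness and the bound $\|P\|\le2B$ throughout.

*The designated step.* Suppose the current scales are those of an instruction $(\alpha,j,c,\iota)$. Choose $\eta$ by
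$$1/\eta=\lambda_j-\iota/(c\alpha_j),$$
so that $\eta=\Theta(w^3)$. Before perturbation, block $j$ becomes
$$(1-\eta\lambda_j)\alpha_jP^j-\eta\nabla_j\mathcal L=-\frac\eta c\,\big(\iota P^j+c\nabla_j\mathcal L\big).$$
Declaring its new scale to be $-\eta/c$ executes the instruction, with error $O(Bw^2)$ from the perturbation. For $k\ne j$, the spacing of the roots gives $w/d^2\le|1-\eta\lambda_k|\le5w$. Since $\|\nabla\mathcal L\|\le B$, the change (6) is at most $B^{O(1)}w^2$. Up to factors $B^{O(1)}$, block $j$ now has scale $w^3$ and every other block has scale $w$.

*Moving to the next scales.* Let $\alpha^{\rm next}$ be the scales of the next instruction, or the final scales. We first move to the scales $\alpha_k^{\rm next}/(1-2w^2\lambda_k)$, which are $w$ up to factors $B^{O(1)}$. To do so we interpolate the absolute values geometrically with $O(\log\frac1w)$ applications of Lemma 8, the first of which also sets the signs. One step of size $2w^2$ then reaches $\alpha^{\rm next}$.

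All gradients in this phase are evaluated where every block has norm at most $\chi=B^{O(1)}w\le1/3$. There every activation vector and the output have norm at most $3\chi$, and $\|\partial f/\partial z_\ell\|\le\chi^{L+1-\ell}$. Hence every block has gradient $O(1)$, and every writable block has gradient $O(\chi^2)$. By Lemma 8, the change (6) is at most
$$B^{O(1)}\Big(\frac{w^2}{w}+\frac{w^5}{w^2}\Big)\ \text{ for }k\ne j,\qquad B^{O(1)}\Big(\frac{w^2\cdot w^2}{w^3}+\frac{w^5}{w^4}\Big)\ \text{ for }k=j.$$
Both are $B^{O(1)}w$. The last step contributes $B^{O(1)}w^2$. Fewer than $m$ steps of size zero then bring the next designated step to its prescribed position.

*The first step.* We begin with $\eta=w^3/(1+2w)$, which multiplies every scale by $\Theta(w)$. Condition 3 of tameness bounds (6) by $B^{O(1)}w^2$. We then move to the scales of the first instruction as above. All iterates have norm $B^{O(1)}\le w^{-5}$. ∎

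All gradients of $F$ met in this proof have norm $w^{-O(1)}$. Rounding the $\eta_t$ and $\lambda_j$ to $O(\log\frac1w)$ bits therefore adds at most another $w^5$ per step, which does not affect the estimates. The rounded values are computable in polynomial time, using bisection for the $\mu_i$.

## 8 From circuits to programs

Fix an integer $M$, signs $e_1,\dots,e_M$ and a finite set of thresholds $\Theta\subset[-2,1]$. Let $C$ be a Boolean circuit with output in $\{\pm1\}$ and inputs $Z_{t,a,\tau}$, where $0\le t\le M$, $1\le a\le M$ and $\tau\in\Theta$. Let $|C|$ count its gates and inputs.

**Theorem 10.** *Let $L$ be at least a large constant times $|C|+m+n$, let $r\ge L^{c_0}$, and use the parameters (2). There is a schedule in $[0,1]$, computable in time $\mathrm{poly}(r)$, with $2M$ marked steps whose positions modulo $m$ can be prescribed, such that the following holds.*

*Fix any sequence of examples and a test input $x_0'$. Let $p_1,\dots,p_M$ be the inputs at the first $M$ marked steps, and let $(x_1',y_1'),\dots,(x_M',y_M')$ be the examples at the others. Assume that $|\langle p_a,x_t'\rangle-\tau|\ge1/L$ for all $t,a,\tau$. Let $s$ be the sign of the initial output bias, and put*
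$$Z_{0,a,\tau}=1[\langle p_a,x_0'\rangle>\tau],\qquad Z_{t,a,\tau}=1[\langle p_a,x_t'\rangle>\tau\text{ and }sy_t'=e_t]\quad(t\ge1).$$
*Then, with probability $1-O(1/L)$ over the initialization, training predicts $sC(Z)$ on $x_0'$.*

The program builds the layers from the bottom up. Gradient steps on a bias vector switch its neurons off in a random order, and this splits a layer into groups that can be given different incoming weights. Layer 1 stays random. Layer 2 stores the $p_a$, layer 3 stores the bits $Z$, and the higher layers evaluate $C$.

We set
$$\xi=L^{-c_2},\qquad r\ge\xi^{-10},\qquad \zeta=r^{-c_3},\qquad B=\zeta^{-3}.$$
The large integers $c_2,c_3,c_1$ are chosen in this order, the last so that Theorem 9 applies, and $c_0=10c_2$. A quantity is *bounded* if its norm is at most $r^{O(1)}$, and *negligible* if its norm is at most $\zeta r^{O(1)}$. These exponents depend neither on $c_3$ nor on the layer. Likewise, exponents in $\mathrm{poly}(L)$ depend neither on $c_2$ nor on the layer. A block is *muted* if its scale is $\zeta$.

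The program will have $\mathrm{poly}(L)/\xi\le r$ instructions, so the adversary's total change to the state is negligible. From here on $W_\ell,b_\ell$ denote blocks of the state. A superscript $0$ denotes initial values, and $b^\star=b^0_{L+1}$.

### 8.1 Typical initializations

Fix $2\le\ell\le L$. Feed $h_\ell=0$ into the layers above $\ell$, in their initial state and with scale one. Let $g_\ell$ and $\delta_\ell$ be the gradients of the output with respect to $h_\ell$ and $z_{\ell+1}$. Then $g_\ell=(W_{\ell+1}^0)^\top\delta_\ell$, and $(\delta_\ell,b^\star)$ is independent of $(W^0_{\ell+1},b_\ell^0)$. Put
$$v=\xi^2\sqrt r\,b^\star g_\ell,\qquad \omega_\ell=\sqrt2\,|b^\star|\,\|\delta_\ell\|,\qquad \Gamma_\ell=\omega_\ell^3/\pi .$$
Given $(\delta_\ell,b^\star)$, the entries of $v$ are i.i.d. $\mathcal N(0,\xi^4\omega_\ell^2)$ and independent of $b_\ell^0$. We drop the layer index when it is clear. The *groups* of the layer are
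$$G_i=\{k:\ v_k>0,\ (i-1)v_k<b^0_k<iv_k\},\qquad i=1,\dots,L,$$
and $v^i$ denotes $v$ with the entries outside $G_i$ set to zero. Finally, let
$$D=L^2/|b^\star|,\qquad q_1=[b_1^0]_+,\qquad \varphi(x)=c_*^{-1}[W_1^0x+b_1^0]_+ .$$

**Lemma 11.** *With probability $1-O(1/L)$, the initial state is bounded, condition 3 of tameness holds, and the following hold for all $2\le\ell\le L$.*

**(a)** *If $h_\ell$ is negligible and the higher layers are changed negligibly, then their activations and backpropagated gradients are bounded, and $\partial f/\partial h_\ell-g_\ell$ is negligible.*

**(b)** *$L^{-2}\le|b^\star|\le L$ and $L^{-6}\le\omega_\ell\le L^6$. Thus $L\le D\le L^4$ and $L^{-19}\le\Gamma_\ell\le L^{18}$.*

**(c)** *$\|v\|\le2\xi^2L^6\sqrt r$, $\|b_\ell^0\|\le2\sqrt r$, $\|[b_\ell^0]_+\|^2=(1\pm\xi)r/2$, and $\|v^i\|^2=(1+O(\xi))\Gamma_\ell\xi^6r$ for all $i$. Both signs of $v_k$ occur among the neurons with $b_k^0>0$.*

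**(d)** *$|v_k|\ge r^{-3}$ and $|b_k^0+(eD-j\xi)v_k|\ge r^{-3}$ for all $k$, all $e\in\{0,\pm1\}$ and all integers $0\le j\le2L^4/\xi$.*

**(e)** *For $x,x'$ among the $p_a$ and the $x_t'$,*
$$\tfrac2r\|q_1\|^2=1\pm\xi,\qquad \tfrac2r\langle q_1,\varphi(x)\rangle=1\pm\xi,\qquad \tfrac2r\langle\varphi(x),\varphi(x')\rangle=K(\langle x,x'\rangle)\pm\xi .$$

*Proof.* (a) Consider the forward pass started from $h_\ell=0$. Let $\Delta_k=\operatorname{diag}(1[z_k>0])$ and $J_{j\to k}=\Delta_kW^0_k\cdots\Delta_{j+1}W^0_{j+1}$. Negating a neuron's weights and bias preserves their law and reverses whether it is active. So for any $u$ determined by the earlier layers,
$$\mathbb E\big[\|\Delta_kW^0_ku\|^2\ \big|\ \text{earlier layers}\big]=\|u\|^2. \tag{7}$$
Hence $\mathbb E\|J_{j\to k}\|^2\le r$, and similarly $\mathbb E\|h_k\|^2=O(Lr)$. By Markov's inequality, all blocks, all these products and all activations have norm at most $r$, with probability $1-\mathrm{poly}(L)/r$. Each pre-activation has bounded density because of its bias. With the same probability, all pre-activations therefore have absolute value at least $r^{-2}$.

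Now perturb the weights by $E_j$ and the biases by $\epsilon_j$, absorbing the input $h_\ell$ into $\epsilon_{\ell+1}$. As long as no neuron up to layer $k$ changes its activity,
$$h_k'-h_k=\sum_{\ell<j\le k}J_{j\to k}\Delta_j(E_jh_{j-1}'+\epsilon_j).$$
If $\|h'_{j-1}\|\le2r$ for $j\le k$, this is negligible, with an exponent independent of $k$. Then $\|h_k'\|\le2r$ and $z_{k+1}$ moves by less than $r^{-2}$. By induction no activity changes. The identity $J'_{i\to k}-J_{i\to k}=\sum_jJ_{j\to k}\Delta_jE_jJ'_{i\to j-1}$ shows in the same way that the products change negligibly. This proves (a).

The same argument applies to the actual initial network on the first example, where (7) holds with "$\le$". This gives condition 3.

(b) Given the earlier layers, $\|\Delta_kW_k^0u\|^2/\|u\|^2$ has mean $1$ and variance $O(1/r)$. Let $u_0$ be the first basis vector. By Chebyshev's inequality, with probability $1-\mathrm{poly}(L)/r$ every layer changes the squared norm of the image of $u_0$ by a factor $1\pm1/L$. Then $\|J_{\ell\to L}u_0\|\in[1/2,2]$. The first coordinate of $\sqrt{r/2}\,g_\ell$ equals both $\|J_{\ell\to L}u_0\|Y$ and $\|\delta_\ell\|Y'$, where each of $Y,Y'$ is standard normal. With probability $1-O(L^{-2})$, all of $|Y|,|Y'|,|b^\star|$ lie in $[L^{-2},L]$. A union bound over $\ell$ gives (b).

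(c) Condition on values of $(\delta_\ell,b^\star)$ that satisfy (b). Integrating over $b_k^0$,
$$\mathbb E\big[v_k^21[k\in G_i]\big]=\frac{\mathbb E[v_k]_+^3}{\sqrt{2\pi}}-O(L^2\,\mathbb E|v_k|^5)=(1+O(\xi))\Gamma_\ell\xi^6 .$$
The variance of this variable is at most $3\xi^8\omega_\ell^4$. A relative deviation of $\xi$ in $\|v^i\|^2$ thus has probability $O(L^{12}/(r\xi^6))$. The other claims also follow from Chebyshev's inequality, and we take a union bound.

(d) Under the same conditioning, $v_k$ has density at most $L^6/\xi^2$. Given $v$ as well, $b_k^0$ has density at most $1$. A union bound suffices.

(e) Each quantity is an average of $r$ independent variables of variance $O(1)$, whose mean is given by (4). ∎

We assume these events for the rest of the section.

### 8.2 Three kinds of writes

**Lemma 12.** *Suppose that the state is bounded and that no layer above $\ell$ has been written. Give each block in layers $1,\dots,\ell$ either the scale $\zeta$ or a scale of magnitude $r^{\pm O(1)}$, with at most three weight matrices unmuted. Let $z=z_\ell$ and $h=h_{\ell-1}$ be the resulting vectors on the current example $(x,y)$, and let $|c|=r^{\pm O(1)}$. Up to a negligible error, one instruction can perform any of the following updates of a writable block:*
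$$\begin{aligned}
&\text{weight write:}&& W_\ell\leftarrow\iota W_\ell+c\,(v\odot1[z>0])\,h^\top,\\
&\text{bias write:}&& b_\ell\leftarrow b_\ell+c\,v\odot1[z>0],\\
&\text{label write:}&& b_\ell\leftarrow b_\ell+c\,(y/b^\star)\,v\odot1[z>0].
\end{aligned}$$
*The instruction does not depend on the initialization or the example. Its scales, coefficient and gradient obey the bounds required for tameness.*

*Proof.* Multiply both scales of layer $\ell$ by $\zeta$. This preserves $1[z>0]$ and makes $h_\ell$ negligible. Give the higher hidden layers scale one, so that Lemma 11(a) applies.

For the first two updates, give $W_{L+1}$ scale $1$ and $b_{L+1}$ scale $1/\zeta$. Then $\zeta(f-y)-b^\star$ is negligible, and the coefficient $c\xi^2\sqrt r\,\zeta$ gives the update. For the third, give both output blocks scale $\zeta$. Then $f$ and $\zeta^{-1}\partial f/\partial h_\ell-g_\ell$ are negligible, and the coefficient $-c\xi^2\sqrt r/\zeta$ gives the update.

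Muted matrices have norm at most one after scaling. The full gradient therefore has norm at most $r^{O(1)}/\zeta\le B$. ∎

### 8.3 Building a layer

The program has stages $\ell=2,\dots,L$, and stage $\ell$ writes only layer $\ell$. A stage $\ell<L$ produces vectors $R_1,\dots,R_L$, called its *rows*. Let $S_i=\{k:b^0_k>0\}\setminus(G_1\cup\dots\cup G_{i-1})$, and define
$$\bar W_\ell=\sum_{i=1}^Lv^iR_i^\top+1[\ell=2]\,(v\odot1_{S_{L+1}})R_L^\top .$$
Let $\bar b_\ell$ be the bias at the end of the stage. Put $\chi_2=1$ and $\chi_\ell=2r$ for $\ell\ge3$. The *source*, *probes* and *readers* of the layer are, respectively,
$$q_\ell=[\bar b_\ell]_+,\qquad h^\kappa=[\chi_\ell\bar W_\ell q_{\ell-1}+\kappa\bar b_\ell]_+,\qquad \hat v^j=h^{j+1}-2h^{j+2}+h^{j+3},$$
for $2\le\kappa\le L+3$ and $1\le j\le L$.

To *present* a vector is to choose scales under which it is the layer's activation, up to a negligible error. We present $q_\ell$ by giving $b_\ell$ scale one and muting all other blocks up to layer $\ell$. We present $h^\kappa$ by presenting $q_{\ell-1}$ and giving $(W_\ell,b_\ell)$ the scales $(\chi_\ell,\kappa)$; this relies on Lemma 13(i) below. We present $\varphi(x)$, for the current input $x$, by giving both blocks of layer 1 the scale $1/c_*$.

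**Stage $\ell<L$.** Unless stated otherwise, $W_\ell$ is muted and $b_\ell$ has scale one. The first weight write of the stage has $\iota=0$, and all others have $\iota=1$. The stage begins with a *sweep*, consisting of rounds $i=1,\dots,L$. Round $i$ has three steps.

1. *Write row $i$.*
   - If $\ell=2$, make one weight write with $c=2/r$, or $c=6/r$ when $i=1$. Present $q_1$ if $i\le L-M$, and $\varphi(p_a)$ if $i=L-M+a$. The latter writes are the first $M$ marked steps. Let $R_i$ be the sum of the vectors $ch$ actually used in rounds $1,\dots,i$.
   - If $\ell\ge3$, the stage is given an integer matrix $A$ with entries at most $\mathrm{poly}(L)$ in absolute value. Make weight writes presenting the source and probes of layer $\ell-1$, with the coefficients they have in
   $$R_i^*=r^{-2}(i+2)\,q_{\ell-1}+\frac1{\xi^6r}\sum_jA_{ij}\hat v^j. \tag{8}$$
   Let $R_i$ be the sum of the vectors $ch$ actually used in these writes.
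2. Make $1/\xi$ bias writes with $c=-\xi$.
3. If $\ell\ge3$, repeat the writes of step 1 with opposite coefficients.

The stage ends with a *push*. This is one bias write with $c=-1$, in which $b_\ell$ has scale $-1$.

In stage 3 only, a recording step lies between the sweep and the push. We show in Section 8.4, using only layer 2 and the sweep of layer 3, that it has the following effect up to negligible errors. It moves each bias $b_k$ by at most $2L^5|v_k|$. It leaves each group either *live*, with all biases in $[-\xi v_k,-r^{-3}]$, or *dead*, with all biases at most $-Lv_k$. In the other layers all groups are called live.

**Lemma 13.** *The state remains bounded during stage $\ell<L$, and the following hold.*

**(i)** *From the end of the sweep on, $W_\ell-\bar W_\ell$ is negligible. For $\ell\ge3$, so is each $R_i-R_i^*$.*

**(ii)** *On live groups $\bar b_k=-(1+O(\xi))v_k$, and on dead groups $\bar b_k\le-Lv_k$. Also $\|\bar b_\ell-b_\ell^0\|\le\xi\sqrt r$.*

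**(iii)** *$\chi_\ell\langle R_i,q_{\ell-1}\rangle=i+2+O(L\xi)$.*

**(iv)** *The reader $\hat v^j$ vanishes outside the groups. For $k\in G_i$,*
$$\hat v^j_k=\big(1[i=j\text{ and }G_i\text{ is live}]+O(L\xi)\big)v_k .$$

*Proof.* We use induction on $\ell$. During the sweep $W_\ell$ is muted, so by Lemma 11(d) a neuron is active exactly when its bias is positive. A neuron with $b_k^0<0$ is never active, and one with $b_k^0>0>v_k$ is always active. A neuron with $b^0_k,v_k>0$ loses $\xi v_k$ at each bias write until its bias becomes negative. Thus the active set is $S_i$ in step 1 of round $i$, and $S_{i+1}$ after step 2. The biases of each group end in $[-\xi v_k,-r^{-3}]$, up to negligible errors.

(i) For $\ell=2$ the writes add up to $\sum_i(v\odot1_{S_i})(R_i-R_{i-1})^\top=\bar W_2$, where $R_0=0$. For $\ell\ge3$, the vectors presented in steps 1 and 3 differ only through the adversary and through muted blocks. They therefore differ negligibly, and round $i$ contributes
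$$\big(v\odot(1_{S_i}-1_{S_{i+1}})\big)R_i^\top=v^iR_i^\top .$$
The claim about $R_i-R_i^*$ follows from the first claim of (i) for layer $\ell-1$. All presented vectors have norm at most $\mathrm{poly}(L)\sqrt r$, by Lemma 11 and by (ii) and (iii) for layer $\ell-1$. Hence the state stays bounded.

(ii) The push subtracts $v_k$ from the negative biases, which gives the first two claims. Negligible errors are absorbed because $|v_k|\ge r^{-3}$. Over the whole stage each bias moves by at most $L^6|v_k|$, and $L^6\|v\|\le\xi\sqrt r$. In particular, $q_\ell$ vanishes on all groups and $\|q_\ell\|^2=(1+O(\xi))r/2$.

(iii) For $\ell=2$ use Lemma 11(e). For $\ell\ge3$, the readers and the source of layer $\ell-1$ have disjoint supports. So (8) gives $\langle R_i^*,q_{\ell-1}\rangle=r^{-2}(i+2)\|q_{\ell-1}\|^2$, and the claim follows.

(iv) On a live group $G_i$, (ii) and (iii) give
$$h_k^\kappa=\big([i+2-\kappa]_++O(L\xi)\big)v_k .$$
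The second difference of $\kappa\mapsto[i+2-\kappa]_+$ at $\kappa=j+2$ is $1[i=j]$. On a dead group every probe vanishes, since $\kappa L>i+3$.

Outside the groups, $h_k^\kappa$ is affine in $\kappa$, so its second differences are exactly zero. This is clear where $\bar W_\ell$ has a zero row. The remaining case is $\ell=2$ and $k\in S_{L+1}$, where the pre-activation is $(L+2+O(L\xi))v_k+\kappa\bar b_k$. It is positive for all $\kappa\ge2$, because either $v_k,\bar b_k>0$, or $v_k<0$ and $\bar b_k\ge L|v_k|$.

Finally, the errors do not grow with $\ell$. The first claim of (i), and (ii), use only that the lower blocks are bounded. Claim (iii) uses these claims and the exact support of the readers, and (iv) uses (ii) and (iii). ∎

Call an activation $h$ of a built layer *$X$-moderate* if $\|h\|\le X\sqrt r$ and $0\le h_k\le Xv_k$ on all groups. Its *value* on group $j$ is $h[j]=\langle v^j,h\rangle/\|v^j\|^2$. Combining (8), Lemma 13(iv) and Lemma 11(c), the rows of layer $\ell\ge3$ satisfy
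$$\langle R_i,h\rangle=\Gamma_{\ell-1}\sum_{j\text{ live}}A_{ij}\,h[j]\ \pm\ X\,\mathrm{poly}(L)\,\xi \tag{9}$$
for every $X$-moderate activation $h$ of layer $\ell-1$. The source term of (8) contributes only $O(XL/r)$. Thus a stage installs the matrix $A$ between the groups of consecutive layers, up to a positive random factor.

### 8.4 Recording the sample

For $0\le t\le M$, *mode $t$* presents $\varphi(x)$ and gives $(W_2,b_2)$ the scales $(1,t+4)$. Let $x$ be one of $x_0',\dots,x_M'$. By Lemmas 11(e) and 13, the activation $h_2$ in mode $t$ is $O(L)$-moderate. Up to errors $O(L\xi)$, its values are
$$h_2[i]=[i-t-2]_+\quad(i\le L-M),\qquad h_2[L-M+a]=L-M-t-2+\sum_{a'\le a}K(\langle p_{a'},x\rangle).$$
Differences of consecutive values give each $K(\langle p_a,x\rangle)$. The second difference $h_2[t'+1]-2h_2[t'+2]+h_2[t'+3]$ gives $1[t=t']$. So any function of the mode, plus any one of the kernel values, is a linear form in these values.

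Let $H=L^{21}$, and let $K_\tau$ be $K(\tau)$ rounded to a multiple of $1/H$. Assign to each triple $(t,a,\tau)$ a group of layer 3, called its *cell*. The corresponding row of $A$ is $H$ times the form whose value in mode $t'$ is
$$K(\langle p_a,x\rangle)-K_\tau+\begin{cases}0&t'=t,\\ 3&t'=0\ne t,\\ -3&\text{otherwise.}\end{cases}$$
The remaining groups are *spare*. Their rows are $H$ times the form with value $1$ in mode 0 and $-1$ in the other modes.

By the margin assumption and $K'\ge1/4$, all these forms have absolute value between $1/(5L)$ and $5$. By (9), $\langle R_i,h_2\rangle$ has the sign of its form, and
$$1\le|\langle R_i,h_2\rangle|\le L^{40}/2. \tag{10}$$

**The recording step.** For $t=1,\dots,M$, make a label write on layer 3 with $c=-L^2e_t$. Use mode $t$, give $W_3$ scale one, and mute $b_3$. These are the other $M$ marked steps. Then mute $W_3$, give $b_3$ scale one, and make $L^4/\xi+1$ bias writes with $c=-\xi$.

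By (10), the groups active in the $t$th label write are exactly the cells $(t,a,\tau)$ with $\langle p_a,x_t'\rangle>\tau$. In particular, no group is active in two label writes. The biases of an active cell change by $-e_tsy_t'Dv_k$.

If $sy_t'=e_t$, these biases fall below $-Lv_k$ and stay there. Otherwise they become positive. The subsequent bias writes then return them to $[-\xi v_k,-r^{-3}]$, by Lemma 11(d) and $D\le L^4$. Every neuron, inside or outside the groups, moves by at most $(MD+L^4+1)|v_k|\le2L^5|v_k|$. This is the effect promised in Section 8.3, and
$$\text{the dead groups are exactly the cells }(t,a,\tau)\text{ with }t\ge1\text{ and }Z_{t,a,\tau}=1. \tag{11}$$
By (9), dead groups are disconnected from layer 4. The sample is thus stored in the connections between layers 3 and 4.

### 8.5 Evaluating the circuit

The final scales are as follows.

| Layers | Scale of the weights | Scale of the biases |
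|---|---|---|
| $1,2$ | as in mode 0 | as in mode 0 |
| $3$ | $1$ | $\zeta$ |
| $4,\dots,L-1$ | $1$ | $-1$ |
| $L,\ L+1$ | $1$ | $\zeta$ |

Consider the forward pass on an input within $\nu$ of $x_0'$. Call a group *on* if it is live and $h_k\ge v_k/2$ throughout it. Call it *off* if it is dead or $h_k=0$ throughout it.

*Layer 3.* By (10), $h_3$ is $L^{40}$-moderate and each group is on or off. Spare groups are on. The cell $(0,a,\tau)$ is on exactly when $Z_{0,a,\tau}=1$. By (11), a cell with $t\ge1$ is on exactly when $Z_{t,a,\tau}=0$.

*Layer 4.* In layers $4,\dots,L-1$, the pre-activation of a neuron $k\in G_i$ is
$$\big(1+O(\xi)+\langle R_i,h_{\ell-1}\rangle\big)v_k. \tag{12}$$
Outside the groups it is $-\bar b_k$, up to a negligible error. For each cell $j$ we use two groups of layer 4. The first has the single entry $A_{ij}=-H$. The second has $A_{ij}=HL^{41}$ and the entry $-H$ at one spare group.

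Since $H\Gamma_3\ge L^2$, equations (9) and (12) show that the first group computes the negation of cell $j$ and the second copies it. So layer 4 holds every bit of $Z$ together with its complement, and $h_4$ is $\mathrm{poly}(L)$-moderate. Here and below, unused rows of $A$ are zero.

*Layers $5,\dots,L-1$.* We use entries in $\{0,-H\}$. Suppose all groups $j$ with $A_{ij}\ne0$ are off. Then (12) equals $(1\pm\mathrm{poly}(L)\xi)v_k$, so group $i$ is on. If one of them is on, then (12) is negative and group $i$ is off. Each group is therefore a NOR gate. Each of these activations is $3$-moderate, so errors do not accumulate with depth.

Such layers can evaluate $C$ while keeping every computed bit together with its complement. One layer of single-input NOR gates copies all the pairs. Two layers suffice to add the NOR of two bits and its complement. As $L$ is a large multiple of $|C|$, we can arrange that in layer $L-1$ group 1 is on exactly when $C(Z)=1$, and group 2 exactly when $C(Z)=-1$.

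*Stage $L$.* Mute $W_L$ and give $b_L$ scale one. Make weight writes, the first with $\iota=0$, presenting the probes of layer $L-1$ with the coefficients they have in $R=(\hat v^1-\hat v^2)/(\xi^6r)$. Up to a negligible error, this gives $W_L=(v\odot1[b_L^0>0])R^\top$.

As in (9), the number $o=\langle R,h_{L-1}\rangle$ has sign $C(Z)$, and $|o|\ge\Gamma_{L-1}/4$. In layer $L$ we have $v=\xi^2\sqrt r\,b^\star(W^0_{L+1})^\top$. Up to a negligible error, the output is therefore
$$\frac{o}{\xi^2\sqrt r\,b^\star}\sum_{k:\ b_k^0>0,\ ov_k>0}v_k^2 .$$
By Lemma 11(b)–(d), this has magnitude at least $r^{-O(1)}$ and sign $sC(Z)$.

The argument covers every $\zeta$-execution. The program is $B$-tame by Lemmas 11–13, and it depends on neither the examples nor the initialization. Theorem 9 turns it into the required schedule. This proves Theorem 10. ∎

## 9 Proofs

### 9.1 Proof of Theorem 1

In online training the circuit sees only inner products between two disjoint sets of examples. The next lemma recovers the missing ones.

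**Lemma 14.** *Let $0<\gamma<1$, $M\ge\gamma^{-13}$ and $M'\ge\max(M/3,m)$. Let $p_1,\dots,p_M$ and $x_0,\dots,x_{M'}$ be i.i.d. unit vectors. Given all $\langle p_a,x_t\rangle$ up to error $\gamma^6$, one can compute in polynomial time all $\langle x_t,x_{t'}\rangle$ with $t,t'\le m$ up to error $O(\sqrt\gamma)$, with probability $1-O(mn\sqrt\gamma)$.*

*Proof.* Let $\Pi$ have rows $p_a/\sqrt M$, so that $\|\Pi\|_{\rm op}\le1$. We are given vectors $\psi_t$ with $\|\psi_t-\Pi x_t\|\le\gamma^6$. Let $\Sigma=\mathbb E\,xx^\top$. By Chebyshev's inequality, with probability $1-O(\gamma)$ both $\Pi^\top\Pi$ and $\frac1{M'}\sum_{t\ge1}x_tx_t^\top$ are within $\gamma^6$ of $\Sigma$.

On this event, $\Psi=\frac1{M'}\sum_{t\ge1}\psi_t\psi_t^\top$ is within $5\gamma^6$ of $(\Pi\Pi^\top)^2$ in operator norm. By (5), $\Psi^{1/2}$ is within $O(\gamma^3)$ of $\Pi\Pi^\top$. Our estimate is $\psi_t^\top(\Psi^{1/2}+\gamma I)^{-1}\psi_{t'}$. It is within $O(\gamma)$ of
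$$x_t^\top\Pi^\top(\Pi\Pi^\top+\gamma I)^{-1}\Pi x_{t'}=\langle x_t,x_{t'}\rangle-x_t^\top Ex_{t'},\qquad E=\gamma(\Pi^\top\Pi+\gamma I)^{-1}.$$
Condition on any $\Pi$ with $\Sigma\preceq\Pi^\top\Pi+\gamma I$. Then $\mathbb E\,x_t^\top Ex_t=\operatorname{tr}(E\Sigma)\le\gamma n$. By Markov's inequality, $x_t^\top Ex_t\le\sqrt\gamma$ for all $t\le m$ with probability at least $1-(m+1)n\sqrt\gamma$. Since $E\succeq0$, the Cauchy–Schwarz inequality bounds the cross terms as well. ∎

*Proof of Theorem 1.* Let $\gamma$ be a sufficiently small inverse polynomial in $n,m,1/\rho,1/\epsilon$. Let $\Theta$ be the intersection of $[-2,1]$ with a uniformly shifted grid of spacing $\gamma^6$. The margin assumption of Theorem 10 fails with probability $O(M^2/(L\gamma^6))$.

Call example $t\ge1$ *recorded* if $sy_t'=e_t$. The lowest threshold is below $-1$, so the bits $Z$ reveal which examples are recorded. For the recorded examples and the test input, they determine the inner products with all the $p_a$ up to $\gamma^6$. For a recorded example the circuit also knows $sy_t'$, as this equals $e_t$.

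*Online training.* Take $M=\lceil\gamma^{-13}\rceil$ and independent uniform signs $e_t$. The indicators of being recorded are then fair coins, independent of $s$ and of all the examples. With probability $1-O(1/M)$ at least $M/3$ examples are recorded. The circuit takes the first $m$ of them as its sample and applies Lemma 14.

*Cyclic training.* Take $M=2m$. Position the marked steps so that $p_1,\dots,p_M$ go twice through the sample, and so do $x_1',\dots,x_M'$. Let $e_t=1$ for $t\le m$ and $e_t=-1$ otherwise. Every example of the sample is then recorded once, and its inner products with the others and with the test input are read directly.

In both cases, let $X\in\mathbb R^{n\times(m+1)}$ hold the inputs of the sample and the test input. With probability $1-O(mn\sqrt\gamma)$ the circuit has an entrywise $O(\sqrt\gamma)$-approximation of $X^\top X$. It finds a nearest positive semidefinite matrix of rank at most $n$ in Frobenius norm and factors it as $\hat X^\top\hat X$, all to accuracy $\gamma$. Then $\|\hat X^\top\hat X-X^\top X\|=O(m\sqrt\gamma)$. By Lemma 7 there is an orthogonal $U_0$ with
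$$\|\hat X-U_0X\|=O(m\gamma^{1/4})\le\rho/4 .$$

Draw a Haar-random matrix $V$ and the coins of $\mathcal A$ in advance, and hard-wire them into the circuit, with $V$ given to sufficient inverse-polynomial accuracy. The circuit rounds the columns of $V\hat X$ to the grid of $\mathcal A$ and runs $\mathcal A$ with the labels $sy_t'$. Its size is $\mathrm{poly}(n,T,1/\rho,1/\epsilon)$.

Since $V$ is independent of $U_0$, of $s$ and of the data, the matrix $U=VU_0$ is Haar-random and independent of $s$ and the data. So $\mathcal A$ receives an admissible rounding of an i.i.d. sample and test input from $\mathcal D^{U,s}$, and the rounding does not depend on its coins. Its answer $C(Z)$ is correct exactly when $sC(Z)$ is the original test label. By Theorem 10,
$$\mathrm{err}(\mathrm{SGD},\mathcal D)\le\mathbb E_{U,s}\,\mathrm{err}(\mathcal A,\mathcal D^{U,s})+O\Big(mn\sqrt\gamma+\frac{M^2}{L\gamma^6}+\frac1L\Big).$$
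Choosing first $\gamma$ and then $L$ makes the last term at most $\epsilon$. ∎

### 9.2 Proofs of Proposition 2 and Corollaries 3–5

*Proof of Proposition 2.* Replace $W_1$ by $W_1U^\top$ and multiply both output blocks by $s$. This isometry preserves the law of the initialization. It carries the objective on $(x,y)$ to the objective on $(Ux,sy)$. It therefore maps $\nu$-runs bijectively to $\nu$-runs, with corresponding predictions. ∎

*Proof of Corollary 3.* If an efficient learner learns the closure, apply Theorem 1. Conversely, by Proposition 2 a recipe that learns the problem also learns its closure. Simulate it by computing each step exactly on rationals and rounding the result to accuracy $\nu$, stopping if the norm exceeds $1/\nu$. This produces a $\nu$-run in polynomial time, so it is an efficient learner with precision $\nu$. ∎

*Proof of Corollary 4.* We define one learner $\mathcal A^*$. To each input it adds independent noise, uniform on a centered cube of side $1/(2T\sqrt n)$, and it rounds the result to the grid for precision $1/T$. It runs each of the first $T$ algorithms on a common training sample, allowing $T$ steps per prediction. It then uses the one that does best on $O(\epsilon^{-2}\log(T/\epsilon))$ further examples.

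Moving an input by $\rho$ changes the law of its noisy version by at most $2Tn\rho$ in total variation. For a suitable inverse-polynomial precision $\rho$ we may therefore assume, at a cost of $\epsilon/4$, that the noise is added to the exact inputs. The noisy examples are then i.i.d., and they are admissible roundings for every competitor $\mathcal A$. Hoeffding's inequality gives $\mathrm{err}(\mathcal A^*,\mathcal D')\le\mathrm{err}(\mathcal A,\mathcal D')+\epsilon/2$ for every $\mathcal D'$. Apply Theorem 1 to $\mathcal A^*$ with accuracy $\epsilon/2$. ∎

*Proof of Corollary 5.* We describe a learner that uses only inner products, so that it also works on every $\mathcal D^{U,s}$. For an unrotated input $x$ put $\bar x=(\sqrt n\,x,1)\in\{\pm1\}^{n+1}$. With precision $1/(10n)$, rounding recovers the integer Gram matrix of these vectors exactly, even after a rotation.

The kernel of this matrix consists of the linear relations among the vectors. So we can find integers $k_i$ with $\bar x_{\rm test}=\sum_ik_i\bar x_i$ in polynomial time, if they exist [19]. In that case we predict $\prod_iy_i^{k_i}$. A parity or its negation has the form $(-1)^{a(x)}$, where $a$ is affine and takes integer values on the cube. Since $\sum_ik_i=1$, the prediction is correct.

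Consider the lattices generated by longer and longer prefixes of an i.i.d. sequence of such vectors. The rank increases at most $n+1$ times, and each increase multiplies the covolume by at most $\sqrt{n+1}$. Every other enlargement at least halves the covolume, which is always at least $1$. So there are $O(n\log n)$ enlargements in total.

The probability that the $t$th vector enlarges the lattice is non-increasing in $t$. For $t=m+1$ it is therefore $O(n\log n/m)$. Take $m=O(n\log n/\epsilon)$ and apply the cyclic case of Theorem 1. ∎

## 10 Discussion

**The role of initialization.** In our construction the initialization supplies a kernel in the first layer and breaks ties between neurons in the others. The kernel of the initial network places no limit on what is learned.

To see this, note that $\mathbb E_\theta f_\theta(x)f_\theta(x')$ at initialization is the same function of $\langle x,x'\rangle$ in every dimension. By Schoenberg's theorem [25] it equals $\sum_ka_k\langle x,x'\rangle^k$ with $a_k\ge0$, and here $\sum_ka_k=1$. Under the uniform distribution on the cube, the terms with $k<n$ are orthogonal to the full parity. The expected squared correlation between the initial network and that parity is thus at most $\mathbb E|\langle x,x'\rangle|^n=e^{-\Omega(n)}$. Abbe and Sandon [4] conjectured that such a small correlation makes SGD from a random initialization fail. Corollary 5 shows that this conjecture does not extend to SGD with blockwise weight decay and unrestricted schedules.

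**The role of architecture.** At polynomial depth and width, and with a free schedule, the fully connected architecture affects learnability only through its symmetry group. Any further lower bound for SGD on these networks must use some restriction, for instance on the schedule, the weight decay, the depth or the precision.

**Future work.** We do not know whether Theorem 1 holds with exactly equal decay coefficients, with small ones, or with none. It is also open what can be learned with monotone schedules. Finally, every computation skeleton of [15] has its own symmetry group, and it would be interesting to know for which skeletons that group is again the only obstruction.
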